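# When is Shapley Value Computation Hard Without Exogenous Facts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Figueira and Lafourcade reduced fixed-size generalized model counting to Shapley value computation (SVC) under connectivity or decomposability hypotheses on the query. Their reductions generally add assumed ("exogenous") facts. We give a reduction that adds none and applies to every Boolean query closed under homomorphisms fixing a finite set of constants. For all these queries, SVC without exogenous facts is therefore equivalent to fixed-size model counting. We then prove that this problem is either in FP or #P-hard in data complexity, for every such query and in any arity. The criterion is explicit, and we show it decidable for unions of conjunctive queries (UCQs) over relations of arity at most two. Finally, we exhibit a UCQ for which SVC is in FP without exogenous facts and #P-hard with them. For another UCQ, model counting is in FP, yet SVC is #P-hard even without exogenous facts.

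## 1 Introduction

The Shapley value measures how much a database fact contributes to a query answer. In the framework of Livshits et al. [15], the input consists of *endogenous* facts, which are the players, and *exogenous* facts, which are always present. The resulting problem SVC has been classified for self-join-free conjunctive queries (CQs) [15] and for regular path queries [14]. It reduces to probabilistic query evaluation [9] and is closely tied to model counting for Boolean functions [12].

Bienvenu, Figueira and Lafourcade [4] identified its counting counterpart, fixed-size generalized model counting (FGMC). They proved that $\mathrm{SVC}_q$ and $\mathrm{FGMC}_q$ are equivalent for homomorphism-closed queries that are *pseudo-connected* or *decomposable*. They later applied this result to ontology-mediated queries [5].

An ordinary database, however, has no exogenous facts. Much less is known about the corresponding problem $\mathrm{SVC}^{\mathsf n}$, whose counting counterpart is fixed-size model counting (FMC). The reductions of [4, §6.1] avoid exogenous facts only when a suitable minimal support has a constant occurring in exactly one fact. This already excludes $\exists x,y\; R(x)\wedge S(x,y)\wedge T(y)$. Whether $\mathrm{SVC}^{\mathsf n}$ is as hard as SVC was asked in [4, §7], and hardness in the purely endogenous setting is raised again in [6, Remark 2.2].

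### Contributions

Our results concern queries closed under homomorphisms that fix a finite set $C$ of constants. These include UCQs, unions of conjunctive regular path queries and Datalog queries, all with constants allowed.

We first strengthen the equivalence of [4] in two ways (Theorem 4.1). The structural hypotheses are removed, and the reduction adds no exogenous fact. In particular, $\mathrm{SVC}^{\mathsf n}_q$ is equivalent to $\mathrm{FMC}_q$.

We then prove an FP/#P-hard dichotomy for $\mathrm{SVC}^{\mathsf n}$ over the whole class (Theorem 4.4). The criterion, which we call *uniform safety*, is a multiplicative inclusion–exclusion identity. We can decide it for UCQs in arity at most two (Proposition 6.1). Its decidability in higher arity remains open.

Finally, two explicit UCQs show that, unless FP = #P, this frontier differs from those of both SVC and plain model counting MC (Theorem 4.6). The first of them answers the question of [4] negatively.

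| Query | MC | $\mathrm{SVC}^{\mathsf n}$ | SVC |
|---|---|---|---|
| safe UCQs [8, 9] | FP | FP | FP |
| $q^\star$ | FP | FP | #P-hard |
| $q^\circ$ | FP | #P-hard | #P-hard |

## 2 Preliminaries

Fix a finite nonempty schema whose arities lie between 1 and $\rho$. A *database* is a finite set of facts. For a finite set $K$ of constants, a *$K$-homomorphism* from $D$ to $D'$ is a map on constants that fixes $K$ pointwise and sends facts of $D$ to facts of $D'$.

A *support* of a Boolean query is a database satisfying it. The query is *$C$-hom-closed* if every database that receives a $C$-homomorphism from a support is itself a support. Throughout, $q$ is such a query. We assume that $\varnothing$ is not a support, since otherwise all our problems are trivial.

**Nodes and hierarchies.** A *$K$-node* is a constant outside $K$. A fact is *$K$-ground* if it has no $K$-node. We write $D_x$ for the facts of $D$ containing $x$, and $D_Y$ for those containing every element of $Y$. A database $D$ is

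- *$K$-rooted* if $D=D_x\neq\varnothing$ for some $K$-node $x$;
- *$K$-hierarchical* if $D_x$ and $D_y$ are nested or disjoint for all $K$-nodes $x,y$.

We omit $K$ when it is clear. The *components* of $D$ are the classes of non-ground facts under the transitive closure of sharing a node. Every component of a hierarchical database is rooted. Indeed, if $D_x$ is maximal within a component, then $D_z\subseteq D_x$ for every node $z$ of $D_x$.

We identify a CQ with the database obtained by reading its variables as $C$-nodes. A *query* is *hierarchical* if it is equivalent to a UCQ, with constants in $C$, whose disjuncts are $C$-hierarchical. A core embeds in every equivalent CQ, and subsets of hierarchical databases are hierarchical. Hence a UCQ is hierarchical exactly when, after removing redundant disjuncts, the cores of the remaining ones are.

**Reductions.** We study data complexity. The symbols $\le$ and $\equiv$, and #P-hardness, refer to polynomial-time Turing reductions.

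## 3 Studied Problems

### 3.1 Shapley Value Computation and Model Counting

A *partitioned database* $D=(D^{\mathsf n},D^{\mathsf x})$ consists of disjoint sets of endogenous and exogenous facts. Let $n=|D^{\mathsf n}|$ and view $q$ as a 0/1 function. The Shapley value of $\mu\in D^{\mathsf n}$ is

$$\mathrm{Sh}(D,\mu)=\sum_{E\subseteq D^{\mathsf n}\setminus\{\mu\}}\frac{|E|!\,(n-|E|-1)!}{n!}\Big(q(E\cup\{\mu\}\cup D^{\mathsf x})-q(E\cup D^{\mathsf x})\Big).$$

The problem $\mathrm{SVC}_q$ asks for this value. The problem $\mathrm{GMC}_q$ asks for the number of sets $E\subseteq D^{\mathsf n}$ with $q(E\cup D^{\mathsf x})=1$, and $\mathrm{FGMC}_q$ asks for the number of such sets of a given size. Their restrictions to $D^{\mathsf x}=\varnothing$ are $\mathrm{SVC}^{\mathsf n}_q$, $\mathrm{MC}_q$ and $\mathrm{FMC}_q$. Facts are endogenous unless stated otherwise.

### 3.2 Probabilistic Evaluation

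For a 0/1 function $f$ on databases, define the polynomial

$$N_f(D)=\sum_{E\subseteq D^{\mathsf n}}t^{|E|}(1-t)^{n-|E|}f(E\cup D^{\mathsf x}).$$

This is the expectation of $f$ when each endogenous fact is kept independently with probability $t$. Write $N$ for $N_{\neg q}$. The polynomials $t^j(1-t)^{n-j}$ are linearly independent, so computing $N$ is equivalent to $\mathrm{FGMC}_q$, and to $\mathrm{FMC}_q$ on purely endogenous inputs.

Let $D-\mu$ be $D$ without $\mu$, and let $D^\mu$ be $D$ with $\mu$ made exogenous. Then

$$N_f(D)=(1-t)N_f(D-\mu)+tN_f(D^\mu).\tag{1}$$

Solving for $N_f(D^\mu)$ shows that *a bounded number of exogenous facts can be simulated by a purely endogenous counting oracle*, as in [4, §6.1].

The Shapley coefficient equals $\int_0^1t^{|E|}(1-t)^{n-|E|-1}dt$. Together with (1), this gives a form of Owen's formula [16]:

$$\mathrm{Sh}(D,\mu)=\int_0^1\frac{N(D-\mu)-N(D)}{t}\,dt.\tag{2}$$

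### 3.3 Prior Work and Relations Between Problems

Equation (2) gives the known reductions $\mathrm{SVC}_q\le\mathrm{FGMC}_q$ and $\mathrm{SVC}^{\mathsf n}_q\le\mathrm{FMC}_q$ [4]. Probabilistic evaluation is in FP for the *safe* UCQs of Dalvi and Suciu [8], and GMC is #P-hard for all other UCQs [13]. Our hardness proofs use three further results.

**Proposition 3.1** (Amarilli and Kimelfeld [3, Theorem 3.2]). *MC is #P-hard for every constant-free, self-join-free CQ whose set of atoms is not hierarchical.*

**Proposition 3.2** (Amarilli [1, Theorem 1.3]). *MC is #P-hard for every $\varnothing$-hom-closed query over binary relations that is not equivalent to a UCQ.*

**Proposition 3.3** (Bulatov and Grohe [7]). *Let $\Gamma$ be a symmetric $I\times I$ matrix of positive rationals with rank at least two. Given a multigraph $(V,E)$, computing $\sum_{\sigma:V\to I}\prod_{uv\in E}\Gamma_{\sigma(u)\sigma(v)}$ is #P-hard.*

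## 4 Main Results

### 4.1 Equivalence Without Exogenous Facts

**Theorem 4.1.** *For every $C$-hom-closed query $q$, there is a reduction from $\mathrm{FGMC}_q$ to $\mathrm{SVC}_q$ whose oracle calls all have exactly the exogenous facts of the input. Consequently,*
$$\mathrm{SVC}^{\mathsf n}_q\equiv\mathrm{FMC}_q\qquad\text{and}\qquad\mathrm{SVC}_q\equiv\mathrm{FGMC}_q.$$

### 4.2 The Dichotomy

To state the criterion, we decompose hierarchical queries by inclusion–exclusion, in the manner of [8].

Let $K\supseteq C$ be finite. A *$K$-map* is a $K$-homomorphism that sends nodes to nodes. A *$K$-test* is a 0/1 function $f$ specified by finitely many nonempty $K$-hierarchical databases, its *patterns*: $f(E)=1$ if and only if no pattern has a $K$-map to $E$.

If $q$ is hierarchical, then $\neg q$ is a $C$-test. Its patterns are the disjuncts, with any of their nodes replaced by constants of $C$. Such replacements preserve being hierarchical. Likewise, a $K$-test is a $(K\cup\{x\})$-test for every node $x$: rename the pattern nodes to avoid $x$, then allow any of them to be replaced by $x$.

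A *$K$-state* is a $K$-test that can be specified by rooted patterns. Every state $\chi$ satisfies

$$\chi(E)=\prod_{x\notin K}\chi(E_x).\tag{3}$$

Thus $\chi$ ignores ground facts. Both $\chi$ and $N_\chi$ are multiplicative on unions of databases that share no node.

It follows that distinct states are distinct characters of the monoid of ground-free databases, taken up to renaming of nodes, under node-disjoint union. The same holds for the functions $N_\chi$, as is seen by setting $t=1$. By Dedekind's lemma, **distinct states are linearly independent over $\mathbb Q$, and their functions $N_\chi$ are linearly independent over $\mathbb Q(t)$**, already on ground-free databases.

**Lemma 4.2.** *Let $f$ be a $K$-test and $A$ a set of $K$-ground facts. There are unique integers $m_A(\chi)$, indexed by $K$-states and almost all zero, such that*
$$f(E)=\sum_\chi m_A(\chi)\chi(E)\quad\text{whenever the ground part of $E$ is $A$.}$$
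*If $m_A(\chi)\neq0$, then computing $N_\chi$ reduces to computing $N_f$, both on purely endogenous inputs.*

*Proof.* A pattern maps to $E$ exactly when its ground facts lie in $A$ and each of its components maps to $E$. Let $\chi_H$ be the state whose only pattern is the component $H$. Then $f$ agrees on such $E$ with
$$\prod_P\Big(1-\prod_{H\text{ component of }P}(1-\chi_H)\Big),$$
where $P$ ranges over the patterns whose ground facts lie in $A$. Products of states are states, so expanding proves existence. Independence gives uniqueness.

Suppose $m_A(\chi)\ne0$. By independence, there are finitely many ground-free databases $F_i$ and rationals $c_i$ such that $\sum_ic_i\,m_A(\chi')\chi'(F_i)$ is 1 for $\chi'=\chi$ and 0 otherwise. Hence
$$\chi(E)=\sum_ic_i\,f(A\cup F_i\cup E)$$
for every ground-free $E$ sharing no node with the $F_i$. Given an input, discard its ground facts and rename its nodes apart from the $F_i$. Taking expectations expresses $N_\chi$ through values of $N_f$ with boundedly many exogenous facts, which (1) eliminates. ∎

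A state $\chi$ is *active* in the $K$-test $f$ if $m_A(\chi)\neq0$ for some $A$. If $D$ has ground part $A$, taking expectations gives

$$N_f(D)=\sum_\chi w_A(\chi)N_\chi(D),\qquad w_A(\chi)=\sum_{A'\subseteq A}t^{|A'|}(1-t)^{|A\setminus A'|}m_{A'}(\chi).\tag{4}$$

Since $\sum_\chi m_\varnothing(\chi)=f(\varnothing)=1$, some state has $m_\varnothing(\chi)\neq0$. We call it a *base state*. A base state has $w_A(\chi)\neq0$ for every $A$, because the constant term of $w_A(\chi)$ is $m_\varnothing(\chi)$.

The *derived states* of a hierarchical query $q$ are defined inductively:

- the active states of the $C$-test $\neg q$ are derived $C$-states;
- if $\chi$ is a derived $K$-state and $x\notin K$, then the active states of $\chi$, viewed as a $(K\cup\{x\})$-test, are derived $(K\cup\{x\})$-states. We call them the *states of $\chi$ at $x$*.

**Definition 4.3.** The query $q$ is *uniformly safe* if it is hierarchical and the following holds. For every derived $K$-state $\chi$, and every database $D$ each of whose facts contains all constants of $K\setminus C$,

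$$N_\chi(D)=\prod_{Y}N_\chi(D_Y)^{(-1)^{|Y|+1}}\quad\text{in }\mathbb Q(t).\tag{5}$$

Here $Y$ ranges over the nonempty sets of $K$-nodes with $D_Y\neq\varnothing$. The divisions are legitimate because each polynomial has constant term 1.

**Theorem 4.4.** *Let $q$ be a $C$-hom-closed query. If $q$ is uniformly safe, then $\mathrm{SVC}^{\mathsf n}_q$ is in FP. Otherwise it is #P-hard.*

**Corollary 4.5.** *$\mathrm{SVC}^{\mathsf n}_q$ is #P-hard for every $C$-hom-closed query that is not equivalent to a UCQ, and for every CQ whose core is not hierarchical.*

*Proof.* Neither kind of query is hierarchical. ∎

In particular, the dichotomy of [15] for self-join-free CQs holds without exogenous facts.

### 4.3 Exogenous Facts Change the Frontier

In the following queries, $A$ stands for $A(x)$, $B$ stands for $B(y)$, and every other relation symbol stands for its binary atom on $(x,y)$. Juxtaposition denotes conjunction.

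$$\begin{aligned}
q^\star&=\exists x,y\;\big(AP_1P_2P_3\vee BR_1R_2\vee VP_1P_2\vee VP_1S\vee VP_2P_3WS\vee WR_1\vee WSR_2\big),\\
q^\circ&=\exists x,y\;\big(AP_1P_2\vee BR_1R_2\vee WP_1R_1\vee WP_2R_2\big).
\end{aligned}$$

**Theorem 4.6.**

1. *$\mathrm{SVC}^{\mathsf n}_{q^\star}$ and $\mathrm{MC}_{q^\star}$ are in FP, whereas $\mathrm{SVC}_{q^\star}$ and $\mathrm{GMC}_{q^\star}$ are #P-hard.*
2. *$\mathrm{MC}_{q^\circ}$ is in FP, whereas $\mathrm{SVC}^{\mathsf n}_{q^\circ}$ is #P-hard.*

Unless FP = #P, the first item also answers negatively the question of [13, §1.2] whether MC is hard for every unsafe UCQ, and refutes [1, Conjecture 1.2].

## 5 Proofs of Main Results

We prove Theorem 4.1 first, which lets us work with FMC afterwards. Sections 5.2–5.5 establish Theorem 4.4, and Section 5.6 establishes Theorem 4.6.

### 5.1 Proof of Theorem 4.1

As in [4, 15], we pad the input and solve linear systems. Our padding is entirely endogenous and may interact with the input in arbitrary ways. The task is to separate these interactions.

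Fix a partitioned database $D$ with $n$ endogenous facts. We compute $N(D)$.

**The padding.** Choose a constant $*\notin C$, and let $U$ be the set of all facts over $C\cup\{*\}$ that mention $*$. A *copy* of $A\subseteq U$ replaces $*$ by a fresh constant. For a vector $k=(k_A)_{A\subseteq U}$ of natural numbers, let $P_k$ consist of $k_A$ endogenous copies of each $A$.

Add the facts of $P_k$ to $D$ one at a time, and ask for the Shapley value of each as it arrives. By (2), the answers telescope, as in the potential of Hart and Mas-Colell [11]. Their sum is

$$\Lambda_k=\int_0^1\frac{N(D)-N(D\cup P_k)}{t}\,dt.$$

**Its effect.** An *ideal* is a nonempty family of subsets of $U$ closed under taking subsets. The number of ideals is a constant. For an ideal $J$, let $B_J$ consist of one exogenous copy of each member of $J$. This database is used only in the analysis. By Möbius inversion, there are unique polynomials $c_I$ of degree at most $n$, indexed by ideals, with
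$$N(D\cup B_J)=\sum_{I\supseteq J}c_I\qquad\text{for every ideal }J.$$

For $P'\subseteq P_k$, let $J(P')$ be the least ideal containing the subset of $U$ that survives in each copy. For every $E\subseteq D$, the databases $E\cup P'$ and $E\cup B_{J(P')}$ have $C$-homomorphisms to each other, so they agree on $q$.

Let $\lambda_{I,A}(t)$ be the probability that a random subset of $A$, keeping each fact with probability $t$, belongs to $I$. The copies are independent, so

$$N(D\cup P_k)=\sum_Ic_I\Pr[J(P')\subseteq I]=\sum_Ic_I\prod_A\lambda_{I,A}^{k_A}.\tag{6}$$

If $A\in I$, then $\lambda_{I,A}=1$. Otherwise $\lambda_{I,A}$ is a polynomial that is nonincreasing on $[0,1]$ and goes from 1 to 0. It is therefore strictly decreasing there. Taking $k=0$ gives $N(D)=\sum_Ic_I$, so it suffices to find each $c_I$.

**Recovering the $c_I$.** For the largest ideal $\top=2^U$, we have $c_\top=N(D\cup B_\top)$. Sending all $C$-nodes to $*$ shows that $E\cup B_\top$ is homomorphically equivalent to $U$ together with the $C$-ground part of $E$. There are finitely many ground facts, so a fixed table determines $c_\top$.

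We treat the other ideals by increasing size. Let $I\neq\top$, so that $U\notin I$. For $0\le j\le n$, consider the polynomial
$$F(y)=y_U^{\,j}\prod_{A\notin I}(1-y_A)=\sum_kf_k\,y^k$$
in variables $(y_A)_{A\subseteq U}$. It has a bounded number of monomials, each of degree $O(n)$, and $\sum_kf_k=0$. Writing $\lambda_J=(\lambda_{J,A})_A$, equation (6) gives
$$-\sum_kf_k\Lambda_k=\sum_J\int_0^1c_J\,F(\lambda_J)\,\frac{dt}{t}.$$

If $J\not\subseteq I$, then any $A\in J\setminus I$ makes $F(\lambda_J)$ vanish. The terms with $J\subsetneq I$ are already known. We thus obtain the numbers

$$\int_0^1c_I\,\lambda_{I,U}^{\,j}\,\omega\,dt\quad(0\le j\le n),\qquad\text{where }\omega=\frac1t\prod_{A\notin I}(1-\lambda_{I,A}).\tag{7}$$

The function $\omega$ is a polynomial, positive on $(0,1)$. So (7) is a square linear system in the $n+1$ coefficients of $c_I$, with rational entries of polynomial size.

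This system is nonsingular. Suppose that all its integrals vanish for a nonzero polynomial $c$ of degree at most $n$. Let $t_1,\dots,t_r$, with $r\le n$, be the points of $(0,1)$ where $c$ changes sign. By linearity,
$$\int_0^1c(t)\,\omega(t)\prod_{i=1}^r\big(\lambda_{I,U}(t)-\lambda_{I,U}(t_i)\big)\,dt=0.$$
Since $\lambda_{I,U}$ is strictly monotone, the integrand is a nonzero polynomial that does not change sign on $(0,1)$. This is a contradiction.

We can therefore compute every $c_I$ in polynomial time, and no oracle call adds an exogenous fact. The converse reductions follow from (2). ∎

### 5.2 Uniformly Safe Queries

**Lemma 5.1.** *If $q$ is uniformly safe, then $\mathrm{FMC}_q$ is in FP.*

*Proof.* We compute $N_\chi(D)$ recursively for the $K$, $\chi$ and $D$ of Definition 4.3. By (4), the case $K=C$ yields $N(D)$.

Apply (5), which has at most $2^\rho|D|$ factors. For each $Y$, choose $x\in Y$ and use (4) to express $N_\chi(D_Y)$ through the values $N_s(D_Y)$, where $s$ ranges over the states of $\chi$ at $x$. Every fact of $D_Y$ contains $(K\setminus C)\cup\{x\}$, so these are valid recursive calls.

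When $|K\setminus C|=\rho$, no fact has a node and the product (5) is empty. The recursion therefore has depth at most $\rho$. Up to renaming, it uses finitely many states and coefficients. Each call performs polynomially many sums, products and exact divisions of polynomials of polynomial size. ∎

### 5.3 Non-Hierarchical Queries

We extend the dissociation operation of Amarilli and Ceylan [2] to arbitrary arity, and use it to reduce from a query on graphs.

**Lemma 5.2.** *If $q$ is not hierarchical, then $\mathrm{FMC}_q$ is #P-hard.*

*Proof.* **Choosing a support.** For every finite $K$, there are finitely many $K$-hierarchical databases up to $K$-homomorphic equivalence. We see this by induction on the maximum number $r$ of nodes in a fact, the case $r=0$ being clear. Renaming a root of a component to a fixed constant $c\notin K$ makes the component $(K\cup\{c\})$-hierarchical with at most $r-1$ nodes per fact. So there are finitely many classes of components. A database is equivalent to its ground part together with one component from each class occurring in it.

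If every support of $q$ received a $C$-homomorphism from a hierarchical support, $q$ would therefore be hierarchical. So some support $M$ receives none. Among these, choose $M$ minimizing
$$\Phi(M)=\sum_{\alpha\in M}3^{\,i(\alpha)},$$
where $i(\alpha)$ counts the unordered pairs of nodes $z,z'$ of $\alpha$ for which $M_z$ and $M_{z'}$ are incomparable.

Since $M$ is not hierarchical, there are nodes $x,y$ for which
$$A=M_x\setminus M_y,\qquad S=M_x\cap M_y,\qquad B=M_y\setminus M_x$$
are all nonempty. Let $M^0=M\setminus(M_x\cup M_y)$. Let $X$ be the set of nodes $z$ of $M$ with $M_z\subseteq M_x$, and define $Y$ likewise from $y$.

**A graph query.** For $\alpha\in M$ and constants $u,v$, let $\alpha^{u,v}$ result from replacing each node $z$ by a new constant:

- $(z,u)$ if $z\in X\setminus Y$;
- $(z,v)$ if $z\in Y\setminus X$;
- $(z,u,v)$ if $z\in X\cap Y$.

Other constants are unchanged. The result depends only on $u$ when $\alpha\in A$, only on $v$ when $\alpha\in B$, and on neither when $\alpha\in M^0$.

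Take a binary relation $P_\alpha$ for each $\alpha\in A\cup S\cup B$. For a database $G$ over these relations, put
$$L(G)=M^0\cup\{\alpha^{u,v}:P_\alpha(u,v)\in G,\text{ with }\alpha\in S\text{ or }u=v\}.$$
A homomorphism $G\to G'$ induces a $C$-homomorphism $L(G)\to L(G')$. Hence $q'(G)=q(L(G))$ is $\varnothing$-hom-closed.

Since $x\in X\setminus Y$ and $y\in Y\setminus X$, the facts of $G$ used by $L$ have distinct images, all outside $M^0$. Each unused fact doubles the model count. Treating the fixed set $M^0$ as exogenous and applying (1), we obtain $\mathrm{MC}_{q'}\le\mathrm{FMC}_q$. It remains to prove that $\mathrm{MC}_{q'}$ is hard.

**Dissociation.** Let $G_0$ contain the $A$-relations on $(0,0)$, the $S$-relations on $(0,1)$ and the $B$-relations on $(1,1)$. Then $L(G_0)$ is a copy of $M$, so $q'(G_0)=1$. Obtain $G_1$ by placing the $S$-relations on $(0,2)$ and $(3,1)$ instead of $(0,1)$. Let $M'=L(G_1)$.

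We claim that $\Phi(M')<\Phi(M)$. Suppose that $M_z\subseteq M_{z'}$ and that $\alpha^{u,v}\in M'$ contains copies $\tilde z,\tilde z'$ of $z,z'$. Let $\beta^{u',v'}\in M'$ contain $\tilde z$. Then $\beta$ contains $z$, and hence $z'$. If $z'\in X$, then $z\in X$, so $u'=u$. If $z'\in Y$, then $z\in Y$, so $v'=v$. Thus $\beta^{u',v'}$ contains $\tilde z'$. Comparable pairs within a fact therefore stay comparable.

Moreover, every fact containing $(y,2)$ contains $(x,0)$, and every fact containing $(x,3)$ contains $(y,1)$. So each fact of $S$ is replaced by two facts, each of at most one third of its weight. Every other fact is replaced by one of no greater weight. This proves the claim.

The database $M'$ maps to $M$, so it receives no $C$-homomorphism from a hierarchical support. By the choice of $M$, it is not a support. Hence $q'(G_1)=0$.

Every hierarchical database that maps to $G_0$ also maps to $G_1$. Indeed, the image of a component whose root is sent to 0 avoids the $B$-facts, and the image of one whose root is sent to 1 avoids the $A$-facts. Therefore *no hierarchical support of $q'$ maps to $G_0$*.

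**Hardness.** If $q'$ is not equivalent to a UCQ, Proposition 3.2 applies. Otherwise, among its disjuncts that map to $G_0$, choose one that is minimal in the homomorphism preorder. Let $H$ be its core. Then $H$ is not hierarchical.

Form the self-join-free CQ $q_H$ with one atom $Q_\beta(\bar z)$ for each $\beta\in H$, where $\bar z$ lists the distinct nodes of $\beta$. Translate a fact $Q_\beta(\bar c)$ into $\beta$ with each $z_i$ replaced by $(z_i,c_i)$. This translation is injective. The translation $\widehat E$ of any database $E$ has a projection $\pi:\widehat E\to H$.

If $E$ satisfies $q_H$, then $H\to\widehat E$, so $\widehat E$ satisfies $q'$. Conversely, suppose that a disjunct of $q'$ maps to $\widehat E$. It then maps to $H$, so minimality provides a homomorphism $g:H\to\widehat E$. As $H$ is a core, $\pi g$ is an automorphism. The map $g(\pi g)^{-1}$ has the form $z\mapsto(z,c_z)$, and $z\mapsto c_z$ is a match of $q_H$ in $E$.

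Thus $\mathrm{MC}_{q_H}\le\mathrm{MC}_{q'}$, and Proposition 3.1 applies. ∎

### 5.4 Partition Functions with Signed Vertex Weights

The weights in (4) can be negative, so we need a variant of Proposition 3.3. Its proof uses the stretching, thickening and interpolation techniques of Dyer and Greenhill [10].

**Lemma 5.3.** *Fix a positive rational $I\times J$ matrix $M$ of rank at least two. Fix $a\in\mathbb Q^I$ and $b\in\mathbb Q^J$ with nonzero entries, and positive vectors $g\in\mathbb Q^I$ and $h\in\mathbb Q^J$, each with pairwise distinct entries. The following problem is #P-hard. Given a simple bipartite graph $(U,V,E)$ without isolated vertices, and a number $n_u\ge0$ in unary for each vertex, compute*
$$\sum_{\sigma}\ \prod_{u\in U}a_{\sigma(u)}g_{\sigma(u)}^{n_u}\prod_{v\in V}b_{\sigma(v)}h_{\sigma(v)}^{n_v}\prod_{uv\in E}M_{\sigma(u)\sigma(v)},$$
*where $\sigma$ maps $U$ to $I$ and $V$ to $J$.*

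*Proof.* We repeatedly use the following interpolation. Let $\Omega$ be the set of products of $m$ factors from a fixed finite set of nonzero rationals. Then $|\Omega|$ is polynomial in $m$. The values of $\sum_{\lambda\in\Omega}c_\lambda\lambda^r$ at $r=1,\dots,|\Omega|$ determine all the $c_\lambda$, by a Vandermonde system.

*Step 1: a symmetric matrix.* Subdivide each edge of a loopless multigraph by a $V$-vertex with exponent $\ell$. This realizes the edge matrix $M'=M\operatorname{diag}(b_jh_j^\ell)M^{\mathsf T}$. For large fixed $\ell$, the largest $h_j$ dominates, so all entries of $M'$ are nonzero and have the same sign.

Choose two independent rows of $M$, and let $d_{jj'}$ be their minor on columns $j,j'$. By Cauchy–Binet, the corresponding principal minor of $M'$ is
$$\sum_{j<j'}b_jb_{j'}(h_jh_{j'})^\ell d_{jj'}^2.$$
Among the nonzero terms, exactly one maximizes $h_jh_{j'}$. It pairs the column of largest $h$ with the column of largest $h$ that is not proportional to it on these rows. So the minor is nonzero for large $\ell$.

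Changing the sign of $M'$ changes the answer by a known sign, so assume $M'$ is positive. Repeat the construction with $(M',a,g)$ in place of $(M,b,h)$, noting that a subdivided loop is a double edge. We obtain a positive symmetric matrix $\Gamma$ with a nonzero principal $2\times2$ minor. We can evaluate its partition function, with vertex weights $a_ig_i^{n_u}$, on multigraphs with loops and without isolated vertices.

*Step 2: a matching.* We may also use edges with matrix $(1/\Gamma_{ij})$. To do so, replace each of them by $r$ parallel $\Gamma$-edges, interpolate, and evaluate at $r=-1$.

Put $\theta_{ij}=\Gamma_{ij}^2/(\Gamma_{ii}\Gamma_{jj})$. For any fixed integer $e$, parallel edges, loops and increments of the exponents $n_u$ realize the symmetric edge matrix
$$R_{ij}=g_ig_j\theta_{ij}^{\,e}.$$
We have $\theta_{ii}=1$ for all $i$, and $\theta_{ij}\neq1$ for some $i,j$. Choose the sign of $e$ so that $\max\theta^e_{ij}>1$. Choose $|e|$ so large that every position maximizing $R$ also maximizes $\theta^e$.

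The entries of $g$ are distinct, so each row of $R$ contains the global maximum at most once. The maximizing positions thus define an involution $i\mapsto i'$ on a nonempty set $I_0\subseteq I$. Since $\theta_{ii'}\neq1$, the restriction of $\Gamma$ to $I_0$ has rank at least two.

*Step 3: removing the weights.* Given a multigraph $G$ with $\Gamma$-edges, attach to each vertex a path with $2p-1$ edges, where $p\ge1$. Replace each path edge by $r$ parallel $R$-edges. Interpolating in $r$ extracts the assignments in which every path edge maximizes $R$. In these assignments each path alternates between some $i\in I_0$ and $i'$, so we obtain
$$\sum_{\sigma:V(G)\to I_0}\ \prod_u\big(a_{\sigma(u)}a_{\sigma(u)'}\big)^p\prod_{uv\in E(G)}\Gamma_{\sigma(u)\sigma(v)}.$$
Interpolate in $p$ and evaluate at $p=0$. The result is #P-hard to compute by Proposition 3.3. ∎

### 5.5 Hierarchical Queries That Are Not Uniformly Safe

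Let $q$ be hierarchical, and let $\chi$ be a derived $K$-state. A *pendant at* a node $x$ is a database with no $(K\cup\{x\})$-ground fact. We write $D+_xP$ for the union of $D$ with a copy of the pendant $P$ whose nodes other than $x$ are fresh.

We say that $\chi$ *has an interaction* if there are a database $D$, distinct nodes $x,y$, and pendants $P$ at $x$ and $Q$ at $y$ such that

$$N_\chi(D+_xP+_yQ)\,N_\chi(D)\neq N_\chi(D+_xP)\,N_\chi(D+_yQ).\tag{8}$$

We show that an interaction implies hardness, and that the absence of interactions implies uniform safety.

**Lemma 5.4.** *If a derived state has an interaction, then $\mathrm{FMC}_q$ is #P-hard.*

*Proof.* By repeated use of Lemma 4.2, it suffices to show that computing $N_\chi$ is hard. Fix a rational $t\in(0,1)$ at which (8) holds.

Discard the $K$-ground facts of $D$. Let $A$ be the set of facts whose only node is $x$, and $B$ the set of facts whose only node is $y$. Put $D^-=D\setminus(A\cup B)$. For states $s$ of $\chi$ at $x$ and $s'$ of $\chi$ at $y$, define
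$$M(s,s')=N_{s\cdot s'}(D^-).$$
This number is positive, since the empty database passes both tests.

Take a simple bipartite graph $(U,V,E)$ without isolated vertices, and treat its vertices as nodes. Place a copy of $A$ at each $u\in U$ and a copy of $B$ at each $v\in V$. For each edge $uv$, add a copy of $D^-$ in which $x,y$ become $u,v$ and all other nodes are fresh. Finally, attach a pendant $P_u$ at every vertex $u$. We claim that $N_\chi$ of this database equals

$$\sum_{(s_u)}\ \prod_{u\in U}w_A(s_u)N_{s_u}(P_u)\prod_{v\in V}w_B(s_v)N_{s_v}(P_v)\prod_{uv\in E}M(s_u,s_v),\tag{9}$$

where the states at each vertex are identified, by renaming, with those at $x$ or $y$.

To see this, let $F$ be a sub-database. For a vertex $u$, let $F^u$ be the part of $F$ lying in the copy of $A$ or $B$ at $u$, the pendant at $u$, and the copies of $D^-$ incident to $u$. For every node $z$, the set $F_z$ is contained in some $F^u$. By (3), and since subsets of a database passing a test also pass it, $\chi(F)=\prod_u\chi(F^u)$.

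Expand each $\chi(F^u)$ by Lemma 4.2 over $K\cup\{u\}$. The pendant and the incident edge copies share no node other than $u$, so each state $s_u$ factors over them. Taking expectations over these disjoint sets of facts gives (9).

Let $I=\{s:w_A(s)\neq0\}$ and $J=\{s':w_B(s')\neq0\}$, at the chosen $t$. For a single edge, (9) computes $N_\chi(D+_xP+_yQ)$. If $M$ had rank at most one on $I\times J$, this would be a function of $P$ times a function of $Q$, contradicting (8). So its rank there is at least two.

For distinct $s_1,s_2\in I$, choose a pendant on which they differ. On this pendant, one of $N_{s_1},N_{s_2}$ equals 1 and the other lies in $(0,1)$. Combine copies of the pendants chosen for all pairs. Each difference $\log N_{s_1}-\log N_{s_2}$ is then a nonzero linear form in the multiplicities. Choosing multiplicities outside finitely many hyperplanes gives a pendant $P^*$ whose values $g_s=N_s(P^*)$ are positive and pairwise distinct. Obtain $Q^*$ and $h$ for $J$ in the same way.

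Attaching $n_u$ copies of $P^*$ or $Q^*$ at each vertex turns (9) into the sum of Lemma 5.3. ∎

**Lemma 5.5.** *If no derived state has an interaction, then (5) holds for every derived state and every database.*

*Proof.* We first show how to transfer a ratio to a base state. Let $\chi$ be a derived $K$-state, and let $s_0$ be a base state of $\chi$ at $y$. Let $D_1,D_2$ have the same $(K\cup\{y\})$-ground part $A$.

> **(T)** If $N_\chi(D_1+_yQ)/N_\chi(D_2+_yQ)=\gamma$ for all pendants $Q$ at $y$, then $N_{s_0}(D_1)/N_{s_0}(D_2)=\gamma$.

Indeed, (4) and multiplicativity give
$$\sum_sw_A(s)\big(N_s(D_1)-\gamma N_s(D_2)\big)N_s(Q)=0\quad\text{for all }Q.$$
The functions $N_s$ are independent and $w_A(s_0)\neq0$, which proves (T).

Each of the next two claims is proved simultaneously for all $K$ and all derived $K$-states $\chi$.

*Claim 1. If $\beta\in D$ does not contain the node $x$, and $P$ is a pendant at $x$, then*
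$$\frac{N_\chi(D+_xP)}{N_\chi(D)}=\frac{N_\chi((D-\beta)+_xP)}{N_\chi(D-\beta)}.$$

We use induction on the number of nodes of $\beta$. If there is none, $\chi$ ignores $\beta$. Otherwise let $y$ be a node of $\beta$, and let $s_0$ be a base state at $y$. As $\chi$ has no interaction, neither ratio changes when a pendant at $y$ is attached to its numerator and denominator. By (T), we may replace $\chi$ by $s_0$ in both ratios. The fact $\beta$ has fewer $(K\cup\{y\})$-nodes, so the induction hypothesis applies.

Now define
$$\kappa_\chi(D)=\prod_{E\subseteq D}N_\chi(E)^{(-1)^{|D\setminus E|}}.$$

*Claim 2. If $D$ is not $K$-rooted, then $\kappa_\chi(D)=1$.*

This is clear if $D$ is empty. If $D$ contains a ground fact $\beta$, the factors for $E$ and $E\cup\{\beta\}$ cancel. For the remaining case, use induction on the number of nodes of $D$. Choose a node $x$ of $D$ and a fact $\beta\in D$ not containing $x$. This fact is not $(K\cup\{x\})$-ground.

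For each $E\subseteq D-\beta$, Claim 1 says that the ratio $N_\chi(E\cup\{\beta\})/N_\chi(E)$ is unchanged by attaching a pendant at $x$. By (T), it equals the same ratio for a fixed base state $s_0$ at $x$. Since $\kappa_\chi(D)$ is a product of such ratios and their inverses, $\kappa_\chi(D)=\kappa_{s_0}(D)$. Relative to $K\cup\{x\}$, the database has fewer nodes and is still not rooted. The induction hypothesis proves the claim.

Finally, Möbius inversion gives $N_\chi(D)=\prod_{E\subseteq D}\kappa_\chi(E)$. Apply the same formula to each factor on the right of (5). For nonempty $E$, the total exponent of $\kappa_\chi(E)$ is $\sum_Y(-1)^{|Y|+1}$, taken over the nonempty sets $Y$ of nodes common to all facts of $E$. This sum is 1 when $E$ is rooted and 0 otherwise. Claim 2 therefore yields (5). ∎

*Proof of Theorem 4.4.* By Theorem 4.1, it suffices to classify $\mathrm{FMC}_q$. Lemma 5.1 covers uniformly safe queries, and Lemma 5.2 covers non-hierarchical ones. Every remaining query has a derived state with an interaction by Lemma 5.5, so it is hard by Lemma 5.4. ∎

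### 5.6 Proof of Theorem 4.6

Both queries have the form $\exists x,y\,(A\mathbf P\vee B\mathbf R\vee\varphi)$. Here $\mathbf P$ is the conjunction of the $P_i$, $\mathbf R$ is the conjunction of the $R_i$, and $\varphi$ uses only binary atoms. We analyse them through the $2\times2$ "small matrix" of Kenig and Suciu [13].

For an ordered pair $(c,d)$ of constants, possibly equal, and $i,j\in\{0,1\}$, let $M^{cd}(i,j)$ be the probability that the quantifier-free part is false on $(c,d)$ when $A(c)=i$ and $B(d)=j$. Distinct pairs use distinct binary facts. Hence, given the truth values $i_c$ of $A(c)$ and $j_d$ of $B(d)$, the query fails with probability $\prod_{c,d}M^{cd}(i_c,j_d)$.

**Singular matrices give an algorithm.** Let $D$ be purely endogenous and $t\in(0,1)$, so that all $M^{cd}$ are positive. If they are all singular, then $M^{cd}(i,j)=M^{cd}(0,0)\,\alpha_{cd}^{\,i}\beta_{cd}^{\,j}$ for easily computed $\alpha_{cd},\beta_{cd}$. Therefore

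$$N(D)=\prod_{c,d}M^{cd}(0,0)\prod_{A(c)\in D}\Big(1-t+t\prod_d\alpha_{cd}\Big)\prod_{B(d)\in D}\Big(1-t+t\prod_c\beta_{cd}\Big).\tag{10}$$

**A nonsingular matrix gives hardness.** Suppose that, at some rational $t\in(0,1)$, a set of binary facts on one pair yields a positive nonsingular matrix $M$ with $M(1,0)<M(0,0)$ and $M(0,1)<M(0,0)$. Put these facts on every edge of a bipartite graph. Put $A$ on the left vertices and $B$ on the right vertices. An extra edge to a fresh vertex with no unary fact multiplies the weight of a vertex by $g=M(\cdot,0)$ or $h=M(0,\cdot)$. Lemma 5.3 then applies with $a=b=(1-t,t)$.

**The determinant.** Let $k_{ij}$ be the probability of $\neg\varphi$ when all $P$-atoms are forced true if $i=1$, and all $R$-atoms are forced true if $j=1$. With $p=\Pr[\mathbf P]$ and $r=\Pr[\mathbf R]$, inclusion–exclusion gives
$$M=\begin{pmatrix}1&0\\1&-p\end{pmatrix}\begin{pmatrix}k_{00}&k_{01}\\k_{10}&k_{11}\end{pmatrix}\begin{pmatrix}1&1\\0&-r\end{pmatrix},\qquad\det M=pr\,(k_{00}k_{11}-k_{01}k_{10}).$$

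**The query $q^\star$.** Denote the probability of each binary atom by its lower-case letter. Put $\psi=WR_1\vee WSR_2$ and
$$e=\Pr[\neg\psi]=1-w+w(1-r_1)(1-sr_2),\qquad\ell=1-vp_1p_2-vp_1(1-p_2)s.$$
Forcing $\mathbf P$ turns $\varphi$ into $V\vee\psi$. Forcing $\mathbf R$ turns it into $W\vee VP_1P_2\vee VP_1S$. Thus
$$k_{10}=(1-v)e,\qquad k_{01}=(1-w)\ell,\qquad k_{11}=(1-v)(1-w).$$
Splitting on the disjoint events $P_1P_2$, $P_1\neg P_2$ and $(\neg P_1)P_2P_3$ gives
$$k_{00}=e-v\Big(p_1p_2e+p_1(1-p_2)\Pr[S\wedge\neg\psi]+(1-p_1)p_2p_3\Pr[WS\wedge\neg\psi]\Big),$$
where
$$\Pr[S\wedge\neg\psi]=se-sw(1-r_1)r_2(1-s),\qquad\Pr[WS\wedge\neg\psi]=ws(1-r_1)(1-r_2).$$
Substituting, we find

$$\begin{aligned}\det M={}&p_1p_2p_3r_1r_2\,svw\,(1-v)(1-w)(1-r_1)\\&\times\Big[p_1r_2(1-p_2)(1-s)-p_2p_3(1-p_1)(1-r_2)\Big].\end{aligned}\tag{11}$$

In a purely endogenous database, each of the eight probabilities is 0 or $t$. If one of them is 0, the first line of (11) vanishes. If all equal $t$, both terms in the bracket equal $t^2(1-t)^2$. So (10) applies at every $t\in(0,1)$, and interpolation puts $\mathrm{FMC}_{q^\star}$ in FP. The same follows for $\mathrm{MC}_{q^\star}$ and $\mathrm{SVC}^{\mathsf n}_{q^\star}$.

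Now make $P_1$ exogenous, keep the other seven facts endogenous, and take $t=1/2$. The bracket equals $1/8$, so $M$ is nonsingular. It is positive because $P_1$ alone satisfies no disjunct, even with $A$ and $B$ true. The two strict inequalities hold because neither $\{P_1,P_2,P_3\}$ nor $\{P_1,R_1,R_2\}$ satisfies $\varphi$. Thus $\mathrm{GMC}_{q^\star}$ is #P-hard. So are $\mathrm{FGMC}_{q^\star}$ and, by Theorem 4.1, $\mathrm{SVC}_{q^\star}$.

**The query $q^\circ$.** If some $P_i$ or $R_i$ is absent, then $pr=0$. If $W$ is absent, then every $k_{ij}$ equals 1. In both cases $M$ is singular. If all five facts have probability $t$, then
$$k_{00}=1-t+t(1-t^2)^2,\qquad k_{01}=k_{10}=1-t+t(1-t)^2,\qquad k_{11}=1-t,$$
and therefore
$$\det M=t^5(1-t)^3(1+t)(2t-1).$$

At $t=1/2$, formula (10) applies, so $\mathrm{MC}_{q^\circ}$ is in FP. At $t=1/3$, the matrix is positive and nonsingular. The strict inequalities hold because $\varphi$ is false whenever $W$ is. Hence $\mathrm{FMC}_{q^\circ}$ is #P-hard, and so is $\mathrm{SVC}^{\mathsf n}_{q^\circ}$ by Theorem 4.1. ∎

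## 6 Extensions and Variants

### 6.1 Deciding Uniform Safety in Arity Two

Definition 4.3 quantifies over all databases. In arity two, it reduces to a finite check.

**Proposition 6.1.** *Uniform safety is decidable for UCQs over relations of arity at most two.*

*Proof.* Being hierarchical is decidable by Section 2. The active states and their coefficients are computable by the proof of Lemma 4.2, since two states are equal exactly when each rejects all patterns of the other.

If $K\neq C$, the facts allowed in Definition 4.3 have at most one node, and (5) follows from (3). So let $\chi$ be a derived $C$-state. Fix distinct nodes $x,y$. For each of the finitely many sets $L$ of facts containing both, put $M_L(s,s')=N_{s\cdot s'}(L)$, where $s$ and $s'$ range over the states of $\chi$ at $x$ and at $y$. We claim that (5) holds for $\chi$ on all databases if and only if every $M_L$ has rank one over $\mathbb Q(t)$.

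Suppose the ranks are one. Expanding (3) at every node, as for (9), gives
$$N_\chi(D)=\sum_{(s_u)}\prod_uw_{A_u}(s_u)\prod_{\{u,v\}}M_{D_{\{u,v\}}}(s_u,s_v),$$
where $A_u$ is the set of facts whose only node is $u$. The sum splits into nonzero factors, each depending on a single set $D_u$. If $D$ is nonempty and not rooted, each factor ignores some fact of $D$, so $\kappa_\chi(D)=1$. Equation (5) follows as in Lemma 5.5.

Conversely, suppose (5) holds. Let $A$ and $B$ be sets of facts whose only node is $x$ and $y$ respectively. Consider $D=(A\cup L\cup B)+_xP+_yQ$. No set $D_Y$ meets both pendants, so $N_\chi(D)$ is a function of $P$ times a function of $Q$. By (9) and independence of the functions $N_s$, the matrix $M_L$ has rank one on $\{s:w_A(s)\ne0\}\times\{s':w_B(s')\ne0\}$.

Every active $s$ has $w_A(s)\ne0$ for some such $A$: take $A$ minimal with $m_A(s)\neq0$. The same holds for $s'$, and base states $s_0,s_0'$ have nonzero weights for all $A,B$. Hence
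$$M_L(s,s')M_L(s_0,s_0')=M_L(s,s_0')M_L(s_0,s')$$
for all $s,s'$. The entries are nonzero, so $M_L$ has rank one. ∎

### 6.2 The Banzhaf Value

The Banzhaf value of $\mu$ is its expected marginal contribution to a uniformly random set of the other players. By (1), it equals $2(N(D-\mu)-N(D))$ at $t=1/2$. Theorem 4.6 thus separates the two measures on purely endogenous databases: for $q^\circ$, Banzhaf values are computable in polynomial time, while Shapley values are #P-hard.

## 7 Discussion

For $C$-hom-closed queries, Shapley value computation is equivalent to fixed-size counting, whether or not exogenous facts are allowed. The two settings nevertheless have different tractable queries, unless FP = #P. Equation (11) shows why: an interaction can cancel whenever all facts have the same probability, and reappear once some of them are certain.

Two questions remain. We do not know whether uniform safety is decidable in arity three or more. A computable bound on the size of a database violating (5) would settle this. We also do not know whether a single CQ can separate $\mathrm{SVC}^{\mathsf n}$ from SVC. By Corollary 4.5 and [15], such a CQ would need self-joins and a hierarchical core.
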